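# What a Plan of Action Reveals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a Bayesian experimenter's model can be recovered from what she does, when her ranking of the strategies she rejects is unavailable. The arms have finitely many outcomes and share their worst one. If the arms are independent, one optimal plan identifies her utility, her discount factor and her entire prior on every arm. Any full-support prior on $(0,1)$ is allowed for an arm with two outcomes, and any smooth positive density for an arm with more. The result uses no variation in payoffs, no taste shocks and no choices off the path of play. If the arms may be correlated, identification fails: an infinite-dimensional family of priors can prescribe the same action after every history. Choices after all histories, under arbitrarily small variation in the stakes, identify any smooth correlated prior together with the utility and the discount factor.

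Key words: Bandit problems; identification; Gittins index; correlated arms; exploration and optimism.

## 1 Introduction

A model of experimentation is *identified by choice* if two decision makers (DMs) who carry out the same plan must have the same tastes and the same beliefs. This property is needed whenever behavior in a bandit problem is used as evidence. A firm that persists with a disappointing project may be optimistic, may value success highly, or may be patient enough to pay for information. The three explanations have different implications for welfare and for behavior in other problems.

Piermont and Teper (2016) ask whether an experimenter's subjective model can be recovered from data. They show that a preference over all *plans of action* determines a utility, a discount factor and, under a symmetry axiom, a unique prior over the outcome distributions of the arms. Their data rank a continuum of infinite trees. An experimenter who is left to herself carries out only one of these trees. How much of the identification survives when only that one is seen?

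We give three answers. First, with independent arms all of it survives. Second, with correlated arms it fails, even if choices are observed after every history. Third, a small variation in the stakes restores it.

Theorem 1 is the main result. Two DMs with independent arms who share an optimal plan have the same utility up to scale, the same discount factor and the same prior on every arm. Thus the best plan determines the ranking of all the others. No parametric form is imposed, and there is no exceptional set of parameters.

To see the difficulty, suppose that an arm pays $1$ or $0$ and that its success probability takes one of two values. Its Gittins index then equals, after every history, the posterior mean of another prior on the same two values (Section 5.3). A patient DM behaves exactly like a myopic optimist, and neither beliefs nor patience are identified.

A prior with full support breaks this equivalence. Write $G$ for the current index of the arm, and $G_1,G_0$ for its index after a success and after a failure. If we read the indices as the beliefs of a myopic DM, then

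$$K=(1-G)\,G_0-G\,(1-G_1)$$

is the probability of a failure followed by a success, less that of a success followed by a failure. The symmetry axiom of Piermont and Teper requires $K=0$. For a forward-looking DM, $K$ is instead a discounted sum of the mistakes she would make by applying today's stopping rule tomorrow. After many failures, all these mistakes lie far in the future, and the size of $K$ reveals the discount factor. The indices needed for this argument can be read from the plan, because an arm that has been pulled many times serves as a scale on which the other arms are measured.

Theorem 2 shows that independence cannot be dropped, and cannot be verified. Take, for example, independent Dirichlet priors. For almost all stakes, there is a set of parameters, of prior probability as close to one as we wish, on which *every* sufficiently small reweighting of the prior leaves *every* choice unchanged. Theorem 3 shows that choices under an open set of stakes, however small, identify every smooth correlated prior.

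Section 2 sets out the framework. Section 3 treats independent arms and Section 4 correlated arms. Section 5 discusses earlier work, exogenous information and the role of the assumptions. The Appendices contain the proofs of the theorems.

## 2 Technical Framework

Let $\mathcal A$ be a finite set of at least two actions, or arms. Action $a$ has a finite set of outcomes $S_a$. Each $S_a$ contains a common outcome $0$, such as no sale or a failed trial, and at least one other outcome. The pricing problem of Rothschild (1974) is the case $|S_a|=2$. Let $X=\bigcup_aS_a$ and $\Theta=\prod_a\Delta(S_a)$. Given $\theta\in\Theta$, all pulls are independent, and a pull of $a$ has distribution $\theta_a$.

**Definition.** *A **type** is a triple $(u,\delta,\pi)$. The utility $u:X\to\mathbb R$ is one-to-one on each $S_a$ and satisfies $u(0)=0<u(x)$ for $x\ne0$. The discount factor $\delta$ lies in $[0,1)$. The prior $\pi$ is a probability on $\Theta$ with full support. Two types are **equivalent** if they differ only by a positive rescaling of $u$.*

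A prior on $\Theta$ is the mixing measure of a strongly exchangeable process in the sense of Piermont and Teper. We write $m(\theta_a)=\sum_xu(x)\theta_a(x)$ for the mean utility of an arm.

### 2.1 Histories and Plans

A history is a finite sequence of action-outcome pairs. A *plan* $\sigma$ prescribes an action at the empty history and, recursively, after each history that its own actions can produce. It says nothing about other histories. Its value is

$$U(\sigma)=\int\mathbb E_{\theta,\sigma}\Big[\sum_{t\ge0}\delta^tu(x_t)\Big]\,d\pi(\theta).\tag{1}$$

An action is *optimal* after a history if it begins a plan that maximizes (1) under the posterior. A plan is optimal if every action it prescribes is optimal. For $\delta>0$ this is the same as maximizing (1). Randomization cannot raise (1), and we leave it out.

### 2.2 Indices

Consider a single arm with outcomes $S$ and a prior $\pi$ on $\Delta=\Delta(S)$. A *word* $y$ is a finite sequence of outcomes. Its prefixes include the empty word and $y$ itself. For a vector of counts $h\in\mathbb N^S$, put

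$$|h|=\sum_xh_x,\qquad\theta^h=\prod_x\theta_x^{h_x},\qquad\bar u(h)=m(h/|h|).$$

In these expressions, and in $h+y$, a word stands for its counts. The posterior is $\pi_h\propto\theta^h\pi$, with expectation $\mathbb E_h$. The unit vector of outcome $x$ is $e_x$.

A *rule* $T$ is a nonempty set of words closed under taking prefixes. It lists the words after which the arm is pulled. Define

$$w_T(\theta)=\sum_{y\in T}\delta^{|y|}\theta^y\in\Big[1,\frac1{1-\delta}\Big],\qquad R_T(h)=\frac{\mathbb E_h[w_T\,m]}{\mathbb E_h[w_T]},\qquad G(h)=\max_TR_T(h).$$

The function $G$ is the Gittins index. Let $\underline G(y)$ be its minimum over the prefixes of $y$. We use two standard facts (Gittins and Jones, 1974; Weber, 1992; Gittins et al., 2011, Chapter 2).

**(G1)** Let $T_h$ consist of the words $y$ such that $G(h+y')>G(h)$ for every nonempty prefix $y'$ of $y$. Define $\bar T_h$ in the same way with a weak inequality. Both rules attain $G(h)$. Hence, for either rule $T$,

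$$\int\theta^h\,w_T\,\big(m-G(h)\big)\,d\pi=0.\tag{2}$$

**(G2)** Suppose the prior on $\Theta$ is a product. Charge $\underline G_a(y)$ for a pull of $a$ whose earlier outcomes form the word $y$. The value of any plan is at most its expected discounted sum of charges. Equality holds for a plan that always takes an action of highest index.

## 3 Independent Arms

Call a prior *smooth* if it has a Lebesgue density that is positive and infinitely differentiable on the interior of its domain. The density may vanish or be unbounded at the boundary.

**Definition.** *A type is **independent** if $\pi=\bigotimes_a\pi_a$, each $\pi_a$ gives probability one to the interior of $\Delta(S_a)$, and $\pi_a$ is smooth whenever $|S_a|\ge3$.*

With two outcomes, $\pi_a$ may have atoms or be singular.

**Theorem 1** (Independent Arms, Identification from One Plan)**.** *Let $(u,\delta,\pi)$ and $(u',\delta',\pi')$ be independent types, with $\delta>0$. They have an optimal plan in common if and only if they are equivalent.*

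*Proof.* In Appendix B. ∎

The second type is allowed to be myopic. So, within this class, no optimistic prior and no choice of utility reproduces the behavior of a forward-looking DM.

The proof has three stages. The order in which arms are abandoned and resumed reveals $u$, and reveals $\underline G_a$ below some threshold. These low indices reveal $\delta$. Finally, each low index supplies one linear equation (2) for the prior, and we show that the equations have a single solution. In particular, the plan determines the prior even over parameters so good that an arm known to have them would never be abandoned.

Long finite portions of the plan give approximate identification. We endow priors with the weak topology.

**Corollary 1.1.** *Let $\mathcal T$ be a compact set of independent types with $\max u=1$. Let $\sigma$ be optimal for a type $\tau\in\mathcal T$ with $\delta>0$. For every open neighborhood $N$ of $\tau$ there is an $n$ such that any type in $\mathcal T$ with an optimal plan that agrees with $\sigma$ for $n$ periods lies in $N$.*

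*Proof.* In Appendix B. ∎

## 4 Correlated Arms

We now give the modeler more data: he sees an optimal action after every history, including histories produced by mistakes. We also introduce *stakes* $\gamma\in(0,1]^{\mathcal A}$. The outcome of $a$ is always observed, but it is delivered with probability $\gamma_a$ and is otherwise replaced by $0$. Outcome $x$ of action $a$ is then worth $\gamma_au(x)$.

### 4.1 Fixed Stakes

For a prior $\pi$ on a simplex $\Delta$, let

$$\kappa(\varepsilon)=\inf_{q\in\Delta}\pi\big((1-\varepsilon)q+\varepsilon\Delta\big).$$

Call the prior *thick* if $\kappa(\varepsilon)\ge c\,\varepsilon^{N_0}$ for some $c,N_0>0$ and all $\varepsilon\in(0,1)$. Dirichlet priors are thick, as are priors whose density is bounded away from zero.

**Theorem 2** (Correlated Arms, Non-Identification)**.** *Let $(u,\delta,\pi)$ be an independent type whose marginals are thick. For Lebesgue-almost every $\gamma$ and every $\eta>0$, there are a compact set $\Theta_0$ with $\pi(\Theta_0)>1-\eta$ and an $\varepsilon\in(0,1)$ with the following property. For every measurable $\phi$ satisfying*

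$$|\phi|\le\varepsilon\mathbf 1_{\Theta_0},\qquad\int\phi\,d\pi=0,$$

*the types $(u,\delta,\pi)$ and $(u,\delta,(1+\phi)\pi)$ have the same unique optimal action after every history, at stakes $\gamma$.*

*Proof.* In Appendix B. ∎

Consequently, no nontrivial prior expectation is identified. If $F$ is bounded and not almost surely constant, it is not almost surely constant on $\Theta_0$ when $\eta$ is small. A suitable $\phi$ then moves its expectation in either direction.

The sign of the correlation between two arms is not identified either. For small $\eta$, the functions $1$, $m(\theta_a)$, $m(\theta_b)$ and $m(\theta_a)m(\theta_b)$ are linearly independent in $L^2(\pi|_{\Theta_0})$. A perturbation orthogonal to the first three can give the two means a covariance of either sign.

Piermont and Teper show that preferences conceal the correlation between simultaneous outcomes but reveal the correlation between the parameters $\theta_a$. Theorem 2 shows that choices can conceal the latter as well. By Theorem 1, applied to the utilities $\gamma_au$, the class of forward-looking types that make these choices has only one independent member up to equivalence.

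### 4.2 Variable Stakes

**Theorem 3** (Correlated Arms, Identification from Stakes)**.** *Let $(u,\delta,\pi)$ and $(u',\delta',\pi')$ be types, with $\delta>0$. Suppose that for every $\gamma$ in a set $\Gamma$, and after every history, some action is optimal for both. Then the types are equivalent in each of the following cases.*

1. *Both priors are smooth, and $\Gamma$ has nonempty interior.*
2. *Every action has two outcomes, both priors have almost everywhere positive densities, and $\Gamma=(0,1]^{\mathcal A}$.*

*Proof.* In Appendix B. ∎

Optimal play with correlated arms is not in general given by an index, and the proof does not compute it. It uses histories in which all arms but one have been sampled so often that they are nearly known. Choices after these histories reveal indices of the *conditional* prior of the remaining arm, and the conditional priors determine the joint prior.

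## 5 Further Discussion

### 5.1 Related Literature

The closest work is Piermont and Teper (2016, 2019), whose framework and question we adopt. Hyogo (2007) identifies subjective experiments from preferences over action-menu pairs. Chen and Urgun (2026) derive bandit problems and index rules from preferences over stopped schedules. Each of these papers takes a complete preference as its primitive. De Oliveira and Lamba (2025) use observed action sequences, and characterize those that some information process rationalizes.

In dynamic discrete choice, Rust (1994) and Magnac and Thesmar (2002) show that choices alone do not identify the discount factor. Abbring and Daljord (2020) study its identification through exclusion restrictions. An et al. (2021) identify subjective transition probabilities from conditional choice probabilities, and Bunting et al. (2023) identify learning models from panels of choices and outcomes. In machine learning, Guo et al. (2021) estimate true mean rewards from the actions of a known algorithm, and Petriconi et al. (2026) recover the internal estimates of a randomizing one. We know of no published result that recovers a nonparametric prior, a utility and a discount factor from one deterministic optimal plan.

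Several of our tools are borrowed. Lemma 1 is a quantitative reading of the proof in Weber (1992). Lemma 2 is a version of the uniform consistency theorem of Diaconis and Freedman (1990). The excess of the index over the posterior mean, whose leading term enters Appendix B.2, is the learning component studied by Gittins and Wang (1992). We evaluate that term with Sparre Andersen's identity. The last step of Proposition 4 is in the spirit of the Poincaré–Perron theory of difference equations.

### 5.2 Exogenous Information

Piermont and Teper (2016, Section 7.2) suggest that a DM who expects an outside report could be detected through her demand for flexibility. Theorem 1 implies that this demand is strict even when all plans are available.

Take an independent type with $\delta>0$, and a finite-valued report about one arm whose likelihoods are smooth, positive and not all constant. Every posterior type is independent. If choosing a plan after the report were no better than choosing it before, a plan optimal for the prior would be optimal for every posterior. By Theorem 1 every posterior would equal the prior, which is impossible. So every such report, however weak, has strictly positive value.

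### 5.3 A Comment on the Assumptions

*Full support cannot simply be removed.* Suppose that a binary arm has a prior on two interior points. Its index is strictly increasing in the posterior odds of the better point, so $T_h$ is the same rule $T$ for every $h$. Then $G(h)$ is the posterior mean under the prior proportional to $w_T\pi$. This is the example of the Introduction. It is closely related to the optimality of myopic play in Banks and Sundaram (1992).

*Patience is needed to identify beliefs.* Let $\delta=0$, let an arm have at least three outcomes, and let its prior be Dirichlet with parameter $\beta$. Partition the interior of the simplex into the curves $\theta_x(t)\propto\theta_xe^{tu(x)}$. Integration by parts, as in Diaconis and Ylvisaker (1979), shows that the posterior mean of $m$ conditional on any curve is $\bar u(\beta+h)$. Reweighting the curves therefore changes no myopic choice. By Theorem 1, any smooth nonconstant reweighting changes the optimal plan for every $\delta>0$.

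*The restrictions on $u$ exclude evident failures.* Without a common worst outcome, an arm may never be tried. If two outcomes of an arm have equal utility, beliefs about their relative frequency may be irrelevant to choice.

We leave three questions open. We do not know whether smoothness can be removed from Theorem 1 when there are three or more outcomes. The perturbations in Theorem 2 are not smooth, and we do not know whether choices at fixed stakes can confound two smooth correlated priors with $\delta>0$. Finally, Corollary 1.1 gives no rate, and our arguments rely on rare histories.

## A Lemmas

Primes mark objects that belong to the second type. For a single arm we label the outcomes $0,\dots,d$ so that $0=u_0<u_1<\dots<u_d$, and we write $\Delta^\circ$ for the interior of $\Delta$. The bounds on $w_T$ give, for every number $\lambda$,

$$\mathbb E_hm\le G(h)\le\frac{\mathbb E_hm}{1-\delta},\qquad|G(h)-\lambda|\le\frac{\mathbb E_h|m-\lambda|}{1-\delta}.\tag{3}$$

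**Lemma 1.** *Let the prior be any product measure. After a history of positive probability, an action is optimal if and only if its index is highest. Any continuation that begins with $b$ loses at least $(1-\delta)(\max_aG_a-G_b)$ relative to the optimum.*

*Proof.* Restart the problem at the posterior, and fix the sequence of outcomes of each arm. The charges in (G2) are nonincreasing along each arm, and an index plan always takes an arm whose current charge is highest. For every $t$, it therefore maximizes the sum $C_t$ of the charges in periods $0,\dots,t$. The discounted sum of charges is $(1-\delta)\sum_t\delta^tC_t$. A plan that begins with $b$ falls short in $C_0$ by $\max_aG_a-G_b$. Now apply (G2). ∎

**Lemma 2.** *Let $\pi$ have full support on $\Delta$. Then $\kappa(\varepsilon)>0$ and, for $n=|h|\ge1$,*

$$\pi_h\big(\|\theta-h/n\|_1\ge t\big)\le\frac{e^{-nt^2/2}}{(1-\varepsilon)^n\kappa(\varepsilon)}.\tag{4}$$

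*Moreover $G(h)>0$, and $G(h)-\bar u(h)\to0$ as $|h|\to\infty$.*

*Proof.* The sets $(1-\varepsilon)q+\varepsilon\Delta$ contain balls of a common radius. Compactness and full support give $\kappa(\varepsilon)>0$. Put $q=h/n$. Pinsker's inequality gives $\theta^h\le q^he^{-n\|\theta-q\|_1^2/2}$. On $(1-\varepsilon)q+\varepsilon\Delta$ we have $\theta^h\ge(1-\varepsilon)^nq^h$. This proves (4). For fixed $t$ and small $\varepsilon$ the bound tends to zero, so the remaining claims follow from (3). ∎

**Lemma 3.** *Suppose two independent types share an optimal plan. Then $u'$ is a positive multiple of $u$. If it is rescaled to equal $u$, then for every sufficiently small $c>0$,*

$$\min\{\underline G_a(y),c\}=\min\{\underline G'_a(y),c\}\quad\text{for all }a\text{ and }y.\tag{5}$$

*Proof.* Fix $a\ne b$ and words $y,z$ of these arms. Run the plan when $a$ yields $y$ followed by zeros, $b$ yields $z$ followed by zeros, and all other arms yield zeros. Some arm is pulled infinitely often, and its index tends to zero. An arm pulled finitely often would keep a positive index, contrary to Lemma 1. So every arm is pulled infinitely often.

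If pull $|y|+1$ of $a$ precedes pull $|z|+1$ of $b$, then $a$ is chosen at every prefix of $y$ while $b$ stands at a prefix of $z$. In that case $\underline G_a(y)\ge\underline G_b(z)$ for both types. Otherwise the reverse inequality holds for both. Thus

$$\big(\underline G_a(y)-\underline G_b(z)\big)\big(\underline G'_a(y)-\underline G'_b(z)\big)\ge0.\tag{6}$$

Let $x_a$ be the $u$-best outcome of $a$. Along $x_ax_a\cdots$ both indices are positive and have positive limits. Take any $c>0$ smaller than the infimum of all these indices, over all arms.

For $q\in\Delta(S_a)$, let $y_n$ consist of $n$ copies of $x_a$ followed by the first $n^2$ terms of a fixed sequence with limiting frequencies $q$. By Lemma 2, every prefix of length at least $n$ has an index within $o(1)$ of a weighted average of $u(x_a)$ and $m(q)$. Also $G_a(y_n)\to m(q)$. Hence

$$\min\{\underline G_a(y_n),c\}\to\min\{m(q),c\},\tag{7}$$

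and the same words give the corresponding limit for the second type.

Take nonzero outcomes $x\in S_a$ and $x'\in S_b$. Apply (6) and (7) to $(1-s)e_0+se_x$ and $(1-t)e_0+te_{x'}$. For all small $s,t>0$ we get

$$\big(su(x)-tu(x')\big)\big(su'(x)-tu'(x')\big)\ge0.$$

Therefore $u'(x)/u(x)=u'(x')/u(x')$, and $u'$ is a multiple of $u$.

Rescale $u'$ and choose $c$ anew. If (5) failed, some $\lambda\in(0,c)$ would lie strictly between $\underline G_a(y)$ and $\underline G'_a(y)$. By (7) there are words $z_n$ of another arm $b$ along which both $\underline G_b$ and $\underline G'_b$ tend to $\lambda$. This contradicts (6). ∎

For smooth functions $f,g$ on $\Delta^\circ$, let $\langle f,g\rangle(\theta)$ be the covariance of $\partial_xf(\theta)$ and $\partial_xg(\theta)$ when $x$ has distribution $\theta$. Here $\partial_x=\partial/\partial\theta_x$. The covariance does not depend on how the functions are extended off the simplex. Put $Vf=\langle m,f\rangle$. In the coordinates $\eta_x=\log(\theta_x/\theta_0)$,

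$$V=\sum_{x\ge1}u_x\frac{\partial}{\partial\eta_x},\qquad V\theta^h=|h|\big(\bar u(h)-m\big)\theta^h,\qquad Vm>0.\tag{8}$$

The *orbits* of $V$ are the curves $\theta_x(t)\propto\theta_xe^{tu_x}$. Along each orbit, $m$ increases from $0$ to $u_d$.

On the simplex, a partial derivative of order $i$ of $\sum_{|y|=j}\theta^y=(\sum_x\theta_x)^j$ is a sum of nonnegative terms and is at most $j^i$. So a series $\sum_yc_y\delta^{|y|}\theta^y$ with $|c_y|\le1$, summed by length, converges with all its derivatives, uniformly in $\theta$ and in the coefficients. We use this without further mention.

**Lemma 4.** *Let $\pi$ be smooth. Let $h$ run through a sequence with $n=|h|\to\infty$ and $h/n\to q\in\Delta^\circ$. Let $\nu_h\propto\theta^hw_T\pi$ be a probability, where the rule $T$ may depend on $h$.*

1. *If $f$ is $\pi$-integrable, the $\nu_h$-integral of $|f|$ outside any neighborhood of $q$ is exponentially small in $n$.*
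2. *If $f_h,g_h$ are uniformly bounded and converge to $f,g$ in $C^1$ near $q$, then $n\operatorname{Cov}_{\nu_h}(f_h,g_h)\to\langle f,g\rangle(q)$.*
3. *For every nonempty word $y$, $\;n\big(G(h+y)-G(h)\big)\to|y|\big(\bar u(y)-m(q)\big)$.*

*Proof.* Part 1 follows from the two bounds on $\theta^h$ in the proof of Lemma 2.

For part 2, restrict $\nu_h$ to a small compact neighborhood of $q$, as part 1 permits. There the density of $w_T\pi$ is bounded above, bounded away from zero and Lipschitz, uniformly in $T$. By Taylor's formula, the density of $z=\sqrt n(\theta-h/n)$ converges pointwise to a multiple of $\exp(-\frac12\sum_xz_x^2/q_x)$ on $\{\sum_xz_x=0\}$. Pinsker's inequality supplies a Gaussian dominating function. The limit law has covariance $\operatorname{diag}(q)-qq^\top$. Part 2 follows by expanding $f_h$ and $g_h$ to first order.

For part 3, note that

$$R_T(h+y)-R_T(h)=\frac{\operatorname{Cov}_{\nu_h}(m,\theta^y)}{\mathbb E_{\nu_h}\theta^y}.$$

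By part 2 and (8), $n$ times this difference has the stated limit for any choice of rules. A rule optimal at $h$ bounds $G(h+y)-G(h)$ from below, and a rule optimal at $h+y$ bounds it from above. ∎

## B Proof of Main Theorems

Sections B.1 and B.2 concern a single arm and two pairs $(\delta,\pi)$ and $(\delta',\pi')$. The utility is common and is scaled so that $u_d=1$.

### B.1 Inverting the Index: Two Outcomes

**Proposition 4.** *Let $d=1$, and let $\pi,\pi'$ have full support and no mass at the endpoints. If $\min\{\underline G,c\}=\min\{\underline G',c\}$ for some $c>0$, then $\delta=\delta'$ and $\pi=\pi'$.*

*Proof.* Here $m$ is the success probability. Put $z=1-m$, and write $G(s,f)$ for the index after $s$ successes and $f$ failures.

**[Step 0: Low indices.]** Reweighting a distribution by $m$ raises the mean of $m$, and reweighting by $z$ lowers it. So every $R_T$, and hence $G$, is nondecreasing in $s$ and nonincreasing in $f$. On the word made of $s$ successes followed by $f$ failures, $\underline G$ equals $\min\{G(0,0),G(s,f)\}$. After reducing $c$, we therefore have

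$$\min\{G,c\}=\min\{G',c\}.\tag{9}$$

**[Step 1: After many failures, a success is slow to wear off.]** We claim that for every integer $C\ge1$ and all sufficiently large $f$,

$$G(i+s,f+k)>G(i,f)\qquad\text{for }i\in\{0,1\},\ s\ge1,\ 0\le k\le Cs.\tag{10}$$

By monotonicity take $k=Cs$. Put $h=(i,f)$, $g=G(h)$ and $\psi(m)=m(1-m)^C$. By Lemma 2, $g\to0$ as $f\to\infty$. It suffices to show that the rule $T_h$ earns a ratio above $g$ at $(i+s,f+Cs)$. By (2), this is the inequality

$$\int m^iz^fw_{T_h}\,\big(\psi(m)^s-\psi(g)^s\big)(m-g)\,d\pi>0.$$

Since $\psi$ is unimodal, the integrand is nonnegative on $[0,\frac34]$ when $g$ is small. On $[\frac14,\frac12]$ we then have $\psi(m)\ge2\psi(g)$ and $m-g\ge\frac18$, so the integrand is at least $2^{-f}\psi(g)^s/32$. On $[\frac34,1]$ it is at least $-4^{-f}\psi(g)^s/(1-\delta)$. As $\pi([\frac14,\frac12])>0$, the integral is positive for large $f$, uniformly in $s$.

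**[Step 2: The failure of symmetry.]** Put $h=(0,f)$, $g=G(h)$ and $T=T_h$. Let $j_x=h+e_x$, $\omega_1=g$ and $\omega_0=1-g$. Under the probability proportional to $\theta^hw_T\pi$ we have $\mathbb Em=g$, $R_T(j_1)=\mathbb E[m^2]/g$ and $R_T(j_0)=\mathbb E[mz]/(1-g)$. Thus $\sum_x\omega_xR_T(j_x)=g$, and

$$K:=\sum_x\omega_xG(j_x)-g=\sum_x\omega_x\big(G(j_x)-R_T(j_x)\big).\tag{11}$$

Fix $j=j_x$ and $\lambda=G(j)$. For a count vector $l$, let $P(y|l)=\mathbb E_l\theta^y$ and $Q(l)=\sup_{T'}\mathbb E_l[w_{T'}(m-\lambda)]$. As a function of $\lambda$, $Q(l)$ is a supremum of affine functions with slopes in $[-1/(1-\delta),-1]$, and it vanishes at $G(l)$. So $Q(l)$ has the sign of $G(l)-\lambda$, and

$$|G(l)-\lambda|\le|Q(l)|\le\frac{|G(l)-\lambda|}{1-\delta}.$$

It also satisfies the Bellman equation $Q(l)=\mathbb E_lm-\lambda+\delta\sum_{x'}P(x'|l)\,Q(l+e_{x'})^+$.

Let $\partial T$ be the set of words outside $T$ that extend a word of $T$ by one letter. The mistakes made by applying $T$ at $j$ are the words in

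$$M_x=\{y\in T:G(j+y)<\lambda\}\ \cup\ \{y\in\partial T:G(j+y)>\lambda\}.$$

Substitute the Bellman equation into

$$\mathbb E_j[w_T(m-\lambda)]=\sum_{y\in T}\delta^{|y|}P(y|j)\,(\mathbb E_{j+y}m-\lambda).$$

The sum telescopes. Since $Q(j)=0$, it equals $-\sum_{y\in M_x}\delta^{|y|}P(y|j)|Q(j+y)|$. Dividing by $\mathbb E_jw_T$ and using (11) gives

$$(1-\delta)\Lambda\le K\le\frac{\Lambda}{1-\delta},\qquad\Lambda:=\sum_x\omega_x\sum_{y\in M_x}\delta^{|y|}P(y|j_x)\,\big|G(j_x+y)-G(j_x)\big|.\tag{12}$$

**[Step 3: The discount factor.]** Suppose, without loss of generality, that $\delta'<\delta$. Fix $\beta\in(\delta'/\delta,1)$. Take $C$ large, and then $f$ large.

Let $y\in M_x$ have $s$ successes and $k$ failures. The one-letter word $0$ lies in $\partial T$ and is not a mistake, so $y$ begins with a success. Either $G(j_x+y)<G(j_x)$ or $G(h+y)\le G(h)$. In both cases (10) gives $k>Cs$. Hence $\bar u(j_x+y)\le2/C$, and $G(j_x+y)<c$ by Lemma 2. Also $G(h),G(j_x)<c$. By (9), the two pairs have the same $K$, the same $T$, $\omega_x$ and $M_x$, and the same index differences in (12).

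To compare $P$ with $P'$, reorder $y$ so that its failures come first. This changes neither probability. Under $P$, each failure has conditional probability at least $1-G(j_x)$. Each success occurs at counts $l$ with $G(l)\le G(j_x+y)<c$. There (3) and (9) give

$$\mathbb E'_lm\le G'(l)=G(l)\le\frac{\mathbb E_lm}{1-\delta}.$$

Therefore

$$\frac{\delta'^{|y|}P'(y|j_x)}{\delta^{|y|}P(y|j_x)}\le\left[\frac{\delta'/\delta}{(1-G(j_x))(1-\delta)^{1/C}}\right]^{|y|}\le\beta^{|y|}\le\beta^C.$$

So $\Lambda'\le\beta^C\Lambda$, and (12) for the two pairs yields $(1-\delta)^2\Lambda\le\beta^C\Lambda$. For large $C$ this forces $\Lambda=0$. Thus $M_0$ is empty for all large $f$.

If $M_0$ is empty then $T_{(0,f+1)}\subseteq T_{(0,f)}$, because a shortest word in the difference would lie in $M_0$. So the rules $T_{(0,f)}$ decrease from some $F$ onward. By Lemma 2, there is a $k$ such that the word made of one success and then $k$ failures lies outside $T_{(0,F)}$. By (10), this word lies in $T_{(0,f)}$ for large $f$. The contradiction shows that $\delta=\delta'$.

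**[Step 4: The prior.]** For large $f$, the number $g_f=G(0,f)$ and the function $w_f=w_{T_{(0,f)}}$ are common to the two pairs. Let $w_\infty=(1-\delta z)/(1-\delta)$. This is the weight of the rule that stops only if the first outcome is a failure. Then

$$w_\infty-w_f=\frac1{1-\delta}\sum_{y\in\partial T_{(0,f)}\setminus\{0\}}\delta^{|y|}\theta^y.$$

Fix $\rho>1$ and $\beta<1$ with $\delta\rho<\beta$. On power series in $z$, use the submultiplicative norm $\|\sum_ic_iz^i\|=\sum_i|c_i|\rho^i$. By (10), for any large $C$ and then large $f$, the last sum has norm at most

$$\sum_{s\ge1}\sum_{k>Cs}\binom{s+k}{s}(1+\rho)^s(\delta\rho)^k\le\frac1{1-\beta}\sum_{s\ge1}\left[\frac{(1+\rho)(\delta\rho/\beta)^C}{1-\beta}\right]^s.$$

This bound tends to zero as $C\to\infty$, so $\|w_f-w_\infty\|\to0$. Since $\|1/w_\infty\|<\infty$ and $g_f\to0$, we can write

$$(m-g_f)\,w_f=\big(1-z+E_f(z)\big)\,w_\infty,\qquad\|E_f\|\to0.$$

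Choose a large $F$ with $\|E_f\|\le(\rho-1)/2$ for $f\ge F$. Choose $t>0$ so that the bounded sequence $N_f=\int z^fw_\infty\,d(\pi'-t\pi)$ vanishes at $F$. Put $B=\sup_{f\ge F}\rho^{-f}|N_f|$. Writing $E_{f,i}$ for the coefficients of $E_f$, equation (2) for the two priors gives

$$|N_{f+1}-N_f|=\Big|\sum_iE_{f,i}N_{f+i}\Big|\le\frac{\rho-1}2\,B\rho^f\qquad(f\ge F).$$

Summing from $F$ gives $|N_f|\le B\rho^f/2$. Hence $B=0$. All moments of the signed measure $z^Fw_\infty(\pi'-t\pi)$ vanish, so this measure is zero. Neither prior has mass at $z=0$. Therefore $\pi'=t\pi$, and $t=1$. ∎

### B.2 Inverting the Index: Smooth Priors

Let $\pi,\pi'$ be smooth, with densities $p,p'$ in the coordinates $\eta$, and let $\delta>0$. Put $r=p'/p$. Let $\alpha_x=\partial r/\partial\eta_x$ for $x\ge1$, and $\alpha_0=-\sum_{x\ge1}\alpha_x$. Then

$$\langle r,f\rangle=\sum_x\alpha_x\partial_xf,\qquad Vr=\sum_x\alpha_xu_x.$$

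For a nonempty open interval $J\subseteq(0,1)$, let $O_J=\{\theta\in\Delta^\circ:m(\theta)\in J\}$.

**Definition.** *The two pairs **agree on** $J$ if, along every sequence with $|h|\to\infty$ and $h/|h|\to q\in O_J$, eventually $G(h)=G'(h)$ and $\bar T_h=\bar T'_h$.*

Write $w_h=w_{\bar T_h}$. Call $\lambda$ *resonant* if $\lambda=\bar u(y)$ for some nonempty word $y$. The resonant numbers are countable and dense in $[0,1]$. Let $T^\lambda$ be the rule that continues as long as the average utility observed exceeds $\lambda$, and let $w^\lambda$ be its weight.

Suppose that $|h|\to\infty$, $h/|h|\to q\in\Delta^\circ$, and $\lambda=m(q)$ is not resonant. By Lemma 4(3), $\bar T_h$ and $T^\lambda$ eventually contain the same words of any given length. So $w_h\to w^\lambda$ with all derivatives.

Sparre Andersen's identity (Feller, 1971, Section XII.7) states that every random walk $(W_j)$ with i.i.d. steps satisfies

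$$1+\sum_{j\ge1}\delta^j\Pr(W_1>0,\dots,W_j>0)=\exp\sum_{j\ge1}\frac{\delta^j}j\Pr(W_j>0).$$

For the walk with steps $u_x-\lambda$, it gives

$$\log w^\lambda=\sum_{y:\,\bar u(y)>\lambda}\frac{\delta^{|y|}}{|y|}\,\theta^y.\tag{13}$$

Sums that involve $\bar u(y)$ are always over nonempty words.

**Proposition 5.** *If the pairs agree on $J$, then $\delta=\delta'$. Moreover, at every $\theta\in O_J$ we have $Vr=0$ and*

$$\sum_{y:\,\bar u(y)=m(\theta)}\delta^{|y|}\sum_x\alpha_x\,\partial_x\theta^y=0.\tag{14}$$

*Proof.* **[Step 0: Kinks.]** We shall twice meet a function of the form

$$F=\sum_yb_y\,\big(\bar u(y)-m\big)^+,$$

in which each $b_y$ is smooth and the sums over words of length $j$ have local Lipschitz constants that are summable in $j$. One-sided derivatives of $F$ along an orbit may then be taken term by term. At $\theta$ they differ by $Vm(\theta)\sum_{y:\bar u(y)=m(\theta)}b_y(\theta)$. If $F$ is differentiable at $\theta$, this last sum must vanish.

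**[Step 1: First order.]** Fix $q\in O_J$ such that $\lambda=m(q)$ is not resonant. Let $n=|h|\to\infty$ and $h/n\to q$. In this proof $\mathbb E$ is the expectation under $\nu_h\propto\theta^hw_h\pi$, and $\approx$ means equality up to a term exponentially small in $n$.

Let $\chi$ be smooth, compactly supported in $O_J$, and equal to one near $q$. Put $L_h=\chi\,V\log(w_hp)$. By (8) and (13), $L_h$ converges in $C^1$ near $q$ to

$$L=V\log p+\sum_{y:\,\bar u(y)>\lambda}\delta^{|y|}\theta^y\big(\bar u(y)-m\big).$$

Let $f$ be smooth and $\pi$-integrable, with $Vf=0$ on $O_J$. Since $V$ has constant coefficients in $\eta$, we have $\int V(\chi f\theta^hw_hp)\,d\eta=0$. Expanding the derivative and using Lemma 4(1) gives

$$n\,\mathbb E\big[f\,(m-\bar u(h))\big]\approx\mathbb E[fL_h].\tag{15}$$

With $f=1$ this reads $n(G(h)-\bar u(h))\approx\mathbb EL_h\to L(q)$. The same holds for the second pair, and $G(h)=G'(h)$. Equating the two limits,

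$$V\log r=\sum_y\big(\delta^{|y|}-\delta'^{|y|}\big)\theta^y\big(\bar u(y)-m\big)^+$$

at $q$. Such points $q$ are dense, so by continuity the equation holds throughout $O_J$. Its left side is smooth. If $\delta\ne\delta'$, all the coefficients on the right have the same strict sign, which contradicts Step 0 at a point with resonant mean. So $\delta=\delta'$ and $Vr=0$ on $O_J$.

**[Step 2: Second order.]** The pairs now share $w_h$. Equation (2) for $\pi'$ says that $\mathbb E[r(m-G(h))]=0$. Apply (15) with $f=r$, and then with $f=1$:

$$\mathbb E[rL_h]\approx n\big(G(h)-\bar u(h)\big)\,\mathbb Er\approx\mathbb EL_h\cdot\mathbb Er.$$

Thus $\operatorname{Cov}(\chi r,L_h)\approx0$, and Lemma 4(2) gives $\langle r,L\rangle(q)=0$. As $\langle r,m\rangle=Vr=0$, this means that

$$-\langle r,V\log p\rangle=\sum_y\delta^{|y|}\langle r,\theta^y\rangle\big(\bar u(y)-m\big)^+$$

at $q$, and by continuity throughout $O_J$. The left side is smooth, so Step 0 gives (14). ∎

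**Proposition 6.** *Let $\alpha\in\mathbb R^S$ be a fixed vector with $\sum_x\alpha_xu_x=0$. Suppose (14) holds with this vector at all points of one orbit at which $m$ is sufficiently small. Then $\alpha=0$.*

*Proof.* Let $Z_N$ be the total utility of $N$ independent draws from $\theta$. Differentiating one letter at a time turns (14) into

$$\sum_{N\ge1}N\delta^N\sum_x\alpha_x\Pr\nolimits_\theta\big(Z_{N-1}=N\,m(\theta)-u_x\big)=0.$$

Fix an outcome $j\ge1$. For a large prime $n$, take the point of the orbit at which $m(\theta)=u_j/n$.

The term $N$ vanishes unless $Nu_j/n$ is a finite sum of utilities. Only finitely many such sums lie in any bounded interval. If $N<n$, the fraction $N/n$ has reduced denominator $n$, so these terms vanish for large $n$. If $N>n$, a nonzero term has $N\ge(1+\varepsilon)n$ for some $\varepsilon>0$ independent of $n$. Dividing by $n\delta^n$, we obtain

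$$\sum_x\alpha_x\Pr\nolimits_\theta(Z_{n-1}=u_j-u_x)\to0.$$

Along the orbit, $\theta_x/\theta_1\to0$ for $x\ge2$ as $m\to0$. Hence $n\theta_1\to\mu:=u_j/u_1$ and $n\theta_x\to0$ for $x\ge2$. So $Z_{n-1}$ converges in total variation to $u_1Y$, where $Y$ is Poisson with mean $\mu$. It follows that

$$\sum_{x\le j}\alpha_x\Pr(Y=\mu-u_x/u_1)=0.$$

Now $\Pr(Y=\mu)=\Pr(Y=\mu-1)$, both being zero when $\mu$ is not an integer. For $j=1$ we get $\alpha_0+\alpha_1=0$. For $j\ge2$ the terms $x=0$ and $x=1$ then cancel, and induction on $j$ gives $\alpha_j=0$. Finally $\sum_x\alpha_xu_x=0$ gives $\alpha_1=0$, and hence $\alpha_0=0$. ∎

**Proposition 7.** *If the pairs agree on $J$ and $r$ is constant on $O_J$, then $\pi=\pi'$.*

*Proof.* By Proposition 5, $\delta=\delta'$. Let $r=t$ on $O_J$, and fix $q\in O_J$ such that $\lambda=m(q)$ is not resonant. For some $c>0$, the signed measure

$$\xi=(m-\lambda)\,w^\lambda\,(\pi'-t\pi)$$

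is carried by $F=\{\theta:|m-\lambda|\ge c\}$. It suffices to show that $\xi=0$. Suppose not.

**[Step 1: A recursion for the moments.]** Choose $\rho>1$ with $\rho\delta<1$ and $\rho^2(1-c^2)<1$. On series in $\theta$, use the submultiplicative seminorm

$$\Big\|\sum_kc_k\theta^k\Big\|=\sup_{\theta\in F}\sum_k|c_k|\rho^{|k|}\theta^k.$$

By (13), $1/w^\lambda$ is given by a series of finite seminorm. So is $1/(m-\lambda)$ on $F$. Indeed, it equals $(m-\lambda)\sum_{i\ge0}H^i$, where

$$H=1-(m-\lambda)^2=\sum_{x,x'}\big(1-(u_x-\lambda)(u_{x'}-\lambda)\big)\theta_x\theta_{x'}.$$

The last expression has positive coefficients, so $\|H\|\le\rho^2(1-c^2)<1$. Define

$$E_h=\frac{(m-\lambda)(w^\lambda-w_h)+(G(h)-\lambda)w_h}{(m-\lambda)\,w^\lambda}=1-\frac{(m-G(h))\,w_h}{(m-\lambda)\,w^\lambda},$$

and expand it as a series through the first expression. If $|h|\to\infty$ and $h/|h|\to q$, then $G(h)\to\lambda$ and $\|w_h-w^\lambda\|\to0$. Hence $\|E_h\|\to0$.

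Put $N(h)=\int\theta^h\,d\xi$ and $\bar N(h)=\int\theta^h\,d|\xi|$. The latter is positive because $\xi$ has no mass on the boundary. By (2) for both priors, there is an open neighborhood $B$ of $q$ such that, whenever $|h|$ is large and $h/|h|\in B$,

$$N(h)=\sum_kE_{h,k}\,N(h+k),\qquad\|E_h\|\le\tfrac12.\tag{16}$$

**[Step 2: The moments decay too fast.]** Choose a count vector $h^*$ with $h^*/|h^*|\in B$. There is an $\varepsilon>0$ with the following property. For every fixed count vector $k_0$ and all large $i$, if $h=ih^*+k_0$, then (16) holds at every $h+l$ with $l\in\mathbb N^S$ and $|l|<\varepsilon i$.

Fix such an $h$. Let $A\ge1$ be the smallest constant such that

$$|N(h+l)|\le A\,\rho^{|l|-\varepsilon i}\,\bar N(h+l)\qquad\text{for all }l\in\mathbb N^S.$$

For $|l|\ge\varepsilon i$ the inequality holds with constant $1$, so $A$ is finite. For $|l|<\varepsilon i$, substituting the inequality into (16) shows that it holds with constant $A/2$. Hence $A=1$.

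Put $\psi(\theta)=\theta^{h^*}$. Let $M>0$ be the maximum of $\psi$ on the support of $\xi$, and let $M'=\rho^{-\varepsilon}M$. Taking $l=0$, we have shown that

$$\int\psi^i\,\theta^{k_0}\,d\xi=O(M'^{\,i})\qquad\text{as }i\to\infty.$$

These integrals are the moments of the image of $\theta^{k_0}\xi$ under $\psi$. The Stieltjes transform of that image therefore extends analytically to the exterior of the disc of radius $M'$. By the Stieltjes inversion formula, the image vanishes on $(M',M]$. In particular $\int_{\{\psi>M'\}}\theta^{k_0}\,d\xi=0$.

This holds for every $k_0$, and polynomials are dense in $C(\Delta)$. So $\xi$ vanishes on $\{\psi>M'\}$, contrary to the definition of $M$. ∎

### B.3 Independent Arms

**Proof of Theorem 1.** Equivalent types have the same optimal plans, and one exists by Lemma 1. Conversely, suppose the types share an optimal plan. By Lemma 3 we may take $u'=u$, and (5) holds with $c$ chosen as in the proof of that lemma. Fix an arm and scale utility so that $u_d=1$. If the arm has two outcomes, Proposition 4 applies.

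Otherwise both priors of the arm are smooth. We show that the pairs agree on $J=(0,c)$. Let $n=|h|\to\infty$ and $h/n\to q\in O_J$. Let $y_h$ list the outcomes counted by $h$ in decreasing order of utility, and fix $0<\varepsilon<q_0/2$. For large $n$, the prefixes of $y_h$ fall into three groups.

- During the last $\lfloor\varepsilon n\rfloor$ letters, every outcome is $0$ and the frequencies stay in a compact subset of $\Delta^\circ$. Lemma 4(3) holds along every convergent sequence, hence uniformly on that subset. So each of these letters lowers the index.
- Earlier prefixes have average utility at least $m(q)/(1-\varepsilon)-o(1)$. By Lemma 2, those longer than some fixed length have an index above $G(h)$.
- The remaining prefixes contain only the best outcome. Their index exceeds $c$, and $c>G(h)$.

Hence $\underline G(y_h)=G(h)<c$, and likewise for the second pair. By (5), $G(h)=G'(h)$. Since $\bar T_h=\{y:\underline G(y_hy)=G(h)\}$, equation (5) also gives $\bar T_h=\bar T'_h$.

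Proposition 5 now gives $\delta=\delta'$, together with $Vr=0$ and (14) on $O_J$. The operator $V$ commutes with each $\partial/\partial\eta_x$, so $\alpha$ is constant along orbits within $O_J$. Followed backward from a point of $O_J$, an orbit stays in $O_J$ and its mean tends to zero. By Proposition 6, $\alpha=0$ on $O_J$. This set is convex, so $r$ is constant on it. Proposition 7 shows that the two priors of the arm coincide. ∎

**Proof of Corollary 1.1.** The value of taking an action and continuing optimally is continuous in the utility, the discount factor and the belief. Indeed, it is a locally uniform limit of finite-horizon values, each of which is a maximum of finitely many integrals of polynomials. Updating on a history of positive probability is also continuous.

If the corollary failed, there would be types in $\mathcal T\setminus N$ whose optimal plans agree with $\sigma$ for more and more periods. By continuity, $\sigma$ would be optimal for a limit point in $\mathcal T\setminus N$. This contradicts Theorem 1. ∎

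### B.4 Correlated Arms

**Proof of Theorem 2.** For a history with counts $h=(h_a)_a$, put

$$n_a=|h_a|+2,\qquad I_a=\gamma_aG_a(h_a),\qquad M_a(\theta)=\gamma_a\,m(\theta_a).$$

At stakes $\gamma$, the index of $a$ is $I_a$. Implied constants below do not depend on the history.

**[Step 1: Polynomial bounds.]** Apply (4) with $\varepsilon=1/n_a$ and $t=n_a^{-2/5}$. By thickness the bound is $O(n_a^{-N})$ for every $N$. By (3), $G_a(h_a)-\bar u(h_a)=O(n_a^{-2/5})$. So the event $E_a=\{|M_a-I_a|>n_a^{-1/3}\}$ satisfies

$$\pi_h(E_a)=O(n_a^{-N})\qquad\text{for every }N.\tag{17}$$

With the same $\varepsilon$, let $q=(1-\varepsilon)h_a/|h_a|+\varepsilon e_d$. On $(1-\varepsilon)q+\varepsilon\Delta$, the likelihood is at least $e^{-2}$ times its maximum, and $m\ge\varepsilon u_d/2$. Thickness and (3) give $1/G_a(h_a)=O(n_a^{N_0+1})$.

**[Step 2: Generic stakes.]** For any number $t$, the set of $\gamma_a$ with $|I_a-t|<s$ has length $O(s\,n_a^{N_0+1})$. The number of count vectors of a given size grows polynomially. Fix a sufficiently large $B\ge1$. The Borel–Cantelli lemma and Fubini's theorem show that almost every $\gamma$ has two properties.

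First, for some $c>0$,

$$|I_a-I_b|\ge c\,(n_an_b)^{-B}\qquad\text{for all }a\ne b\text{ and all }h.\tag{18}$$

Second, for $\pi$-almost every $\theta$ there is a $\zeta>0$ such that

$$|I_a-M_b(\theta)|\ge\zeta n_a^{-B},\qquad|M_a(\theta)-M_b(\theta)|\ge\zeta\qquad\text{for all }a\ne b\text{ and all }h.\tag{19}$$

Exact ties have measure zero, so the finitely many exceptions left by Borel–Cantelli are absorbed into $c$ and $\zeta$. Fix such a $\gamma$. Let $\Theta_0$ be the compact set on which (19) holds with one $\zeta$, chosen so small that $\pi(\Theta_0)>1-\eta$.

**[Step 3: Close decisions give little weight to $\Theta_0$.]** Let $a\ne b$ and $g=|I_a-I_b|$. We claim that

$$\pi_h(\Theta_0)=O(g).\tag{20}$$

Assume $n_a\le n_b$. By (18), $n_b^{-2B}=O(g)$, so (17) gives $\pi_h(E_b)=O(g)$. This proves the claim if $\Theta_0\subseteq E_b$.

Otherwise, apply (19) at a point of $\Theta_0\setminus E_b$. Since $g$ is bounded,

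$$\zeta n_a^{-B}\le g+n_b^{-1/3}=O\big(g^{1/(6B)}\big).$$

Thus $n_a^{-6B^2}=O(g)$, and (17) gives $\pi_h(E_a)=O(g)$. This proves the claim if $\Theta_0\subseteq E_a\cup E_b$.

In the remaining case, apply (19) at a point of $\Theta_0$ outside both events:

$$\zeta\le g+2n_a^{-1/3}=O\big(g^{1/(18B^2)}\big).$$

Then $g$ is bounded away from zero, and (20) is immediate.

**[Step 4: No deviation becomes profitable.]** By (18), each history has a unique action $a$ of highest index. For $b\ne a$, let $D(\theta)$ be the loss, at parameter $\theta$, from taking $b$ once and then returning to the index strategy. Then $|D|\le\max u/(1-\delta)$, and Lemma 1 gives $\mathbb E_hD\ge(1-\delta)(I_a-I_b)$. By (20), there is a constant $C$ such that $|\phi|\le\varepsilon\mathbf 1_{\Theta_0}$ implies

$$\mathbb E_h[(1+\phi)D]\ge(1-\delta-C\varepsilon)(I_a-I_b).$$

For small $\varepsilon$ this is positive at every history. The perturbed posterior is proportional to $(1+\phi)\pi_h$, so every one-shot deviation is strictly unprofitable for the perturbed type. The one-shot deviation principle completes the proof. ∎

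**Proof of Theorem 3.** By the continuity noted in the proof of Corollary 1.1, the existence of a common optimal action at given stakes passes to weak limits of the two posteriors.

**[Step 1: Limits of posteriors.]** Sample the arms in a set $\mathcal B\subseteq\mathcal A$ in rotation. The infinite record determines $\theta_{\mathcal B}$ almost surely, and is independent of the other parameters given $\theta_{\mathcal B}$. By Lévy's martingale convergence theorem, the posterior converges almost surely to the conditional prior given $\theta_{\mathcal B}$. The two priors have the same null sets. So for almost every $\theta_{\mathcal B}$ there is a single record along which both posteriors converge in this way.

Take $\mathcal B=\mathcal A$ and fix $\gamma\in\Gamma$. The maps $a\mapsto\gamma_am(\theta_a)$ and $a\mapsto\gamma_am'(\theta_a)$ have a common maximizer for almost every $\theta$, and hence for every $\theta$. Choose $\theta_a=(1-s)e_0+se_x$ and $\theta_b=(1-t)e_0+te_{x'}$, with all other coordinates equal to $e_0$. As in Lemma 3, $u'$ is a multiple of $u$. We take $u'=u$.

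Now take $\mathcal B=\mathcal A\setminus\{a\}$, and add any fixed counts $h$ of arm $a$ to the record. Let $G,G'$ be the indices of the two conditional priors of $\theta_a$ given $\theta_{-a}$. In the limit the other arms are known, so Lemma 1 applies. For almost every $\theta_{-a}$ and every $h$, it shows that none of the numbers

$$\max_{b\ne a}\gamma_b\,m(\theta_b)/\gamma_a,\qquad\gamma\in\Gamma,\tag{21}$$

lies strictly between $G(h)$ and $G'(h)$. From here on, $r=d\pi'/d\pi$.

**[Step 2: Case 2.]** The numbers (21) fill $(0,\infty)$, so $G=G'$. By Proposition 4, $\delta=\delta'$ and the conditional priors coincide for almost every $\theta_{-a}$. Thus, up to a null set, $r$ does not depend on $\theta_a$. This holds for every $a$, so $r$ is almost everywhere constant and $\pi=\pi'$.

**[Step 3: Case 1.]** We may assume that $\Gamma$ is an open box. Let $\Omega_a$ be the open set of interior $\theta$ such that

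$$\gamma_am(\theta_a)=\max_{b\ne a}\gamma_bm(\theta_b)\qquad\text{for some }\gamma\in\Gamma.$$

A nonempty section of $\Omega_a$ at $\theta_{-a}$ has the form $O_J$, where $J$ is an open interval of numbers of the form (21). For almost every such section, Step 1 shows that $G(h)\in J$ implies $G'(h)=G(h)$ and $\bar T'_h=\bar T_h$. So the conditional priors agree on $J$.

Write $V_a$ and $\alpha^a$ for the objects of Section B.2, formed from $r$ in the coordinate $\theta_a$. Proposition 5 gives $\delta=\delta'$. It also gives $V_ar=0$ and (14) on almost every section. By continuity in $\theta_{-a}$, both hold throughout $\Omega_a$.

Fix $\theta\in\Omega_a$ and a corresponding $\gamma$. As $\ell$ decreases from $\gamma_am(\theta_a)$ to zero, move each $\theta_b$ along its $V_b$-orbit so that

$$\gamma_b\,m(\theta_b(\ell))=\min\{\ell,\ \gamma_b\,m(\theta_b)\}.$$

At least two arms, one of them $a$, are always at the level $\ell$. So the path lies in $\Omega_b$ whenever arm $b$ is moving. On that open set $V_br=0$, and hence $V_b\alpha^a=0$. Thus $\alpha^a$ is constant along the path, and Proposition 6 gives $\alpha^a(\theta)=0$.

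It follows that $r$ is constant on each section of $\Omega_a$. By Proposition 7 and continuity, $r(\cdot,\theta_{-a})$ is constant on the whole interior of $\Delta(S_a)$ whenever the section at $\theta_{-a}$ is nonempty.

Finally, fix $\gamma\in\Gamma$ and order the arms so that $\gamma_a\max_{S_a}u$ is nonincreasing. Every section of the first arm is nonempty, so $r$ does not depend on its parameter. Suppose that $r$ does not depend on the parameters of the arms before $a$. We may then choose these parameters to have small means, which makes the section of $\Omega_a$ nonempty for all values of the later parameters. So $r$ does not depend on $\theta_a$ either. By induction $r$ is constant, and $\pi=\pi'$. ∎
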